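\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\V}{\mathcal{V}_m}
\newcommand{\T}{\mathcal{T}_m}
\newcommand{\RR}{\mathcal{R}_m}
\newcommand{\Err}{\mathcal{E}_m}
\newcommand{\eps}{\varepsilon_m}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp error bounds for Krylov approximations to large-scale differential Lyapunov matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Galerkin approximation of $\dot X=AX+XA^T+BB^T$, $X(0)=0$, with constant coefficients, on block and extended block Krylov subspaces. For matrices whose numerical range lies in a given compact convex set (not containing $0$ in the extended case), we show that the worst-case error equals a scalar approximation error up to absolute constants, at every step $m$ and every time. We then evaluate this quantity for intervals and lenses in the open left half-plane: at every time for the block method, and uniformly over sufficiently long time intervals for the extended method. For symmetric matrices with spectrum in $[-\kappa a,-a]$, the worst-case convergence factor of the extended method, uniformly in time, is $\exp(-(2\sqrt2+o(1))\kappa^{-1/4})$ as $\kappa\to\infty$. It is strictly worse than the known factor $\exp(-(4+o(1))\kappa^{-1/4})$ for the algebraic equation. If the numerical range is only known to lie in a left sector with vertex $-a<0$ and half-angle $\theta<\pi/2$, the worst-case error of the extended method on $[0,T_f]$ has the exact order $\min\{T_f,\,a^{-1}m^{-2+2\theta/\pi}\}$, with no restriction on $\|A\|$.
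\end{abstract}

\section{Introduction}
This paper is concerned with the differential Lyapunov equation
\begin{equation}\label{dle}
\dot X(t)=AX(t)+X(t)A^T+BB^T,\qquad X(0)=0,
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ and $0\ne B\in\mathbb{R}^{n\times s}$ are constant. Its solution
$$X(t)=\int_0^te^{\tau A}BB^Te^{\tau A^T}d\tau$$
is the finite-horizon controllability Gramian used in control and model reduction. For large $n$, Hached and Jbilou \cite{HJ} proposed to project \eqref{dle} onto one of the subspaces
$${\rm range}(B,AB,\ldots,A^{m-1}B),\qquad{\rm range}(A^{-m}B,\ldots,B,\ldots,A^{m-1}B).$$
These are generated by the block Arnoldi (BA) and the extended block Arnoldi (EBA) algorithms; see \cite{DK,Sim} for the latter. If the columns of $\V$ are an orthonormal basis of the subspace, $\T=\V^TA\V$ and $B_m=\V^TB$, the approximation is
$$X_m(t)=\V\Big(\int_0^te^{\tau\T}B_mB_m^Te^{\tau\T^T}d\tau\Big)\V^T.$$
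We study the projection error $X-X_m$, so the small problem is taken to be solved exactly. The spectral and Frobenius norms are denoted by $\|\cdot\|$ and $\|\cdot\|_F$.

Let $\mu_2(A)=\frac12\lambda_{\max}(A+A^T)$ and $R_m=\dot X_m-AX_m-X_mA^T-BB^T$. The analysis in \cite{HJ} gives, for $\mu_2(A)<0$,
\begin{equation}\label{hj1}
\|X(t)-X_m(t)\|\le\frac{e^{2t\mu_2(A)}-1}{2\mu_2(A)}\max_{\tau\le t}\|R_m(\tau)\|,
\end{equation}
and, for BA, the a priori estimate
\begin{equation}\label{hj2}
\|X(t)-X_m(t)\|\le4\|B\|^2\frac{\|A\|^m}{m!}\int_0^t\tau^me^{\tau(\mu_2(A)+\|A\|)}d\tau .
\end{equation}
Better upper bounds for BA are due to Koskela and Mena \cite{KM}, to Kressner \cite{Kr}, and to Crouzeix and Kressner \cite{CK}. The last two papers use bivariate polynomial approximation on $W(A)\times W(A)$, where $W(A)$ is the numerical range. For Hermitian matrices, Massei and Robol \cite{MR} proved upper bounds that apply to \eqref{dle} for rational Krylov subspaces with poles in the mirrored spectral interval. For the algebraic equation ($t=\infty$), convergence factors were obtained in \cite{SD} for BA and in \cite{Be,KS} for EBA. Estimates independent of $\|A\|$ are known for exponential-type functions of one matrix and shifted poles \cite{GG,XZ}. We are not aware of matching lower bounds for \eqref{dle}, or of a convergence rate for EBA applied to \eqref{dle} that is independent of $\|A\|$.

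Throughout, $\E\subset\mathbb{C}$ is compact, convex, symmetric about the real axis and not a single point. For EBA we assume $0\notin\E$. Our aim is to determine the worst-case error
$$\Err(t)=\sup\Big\{\frac{\|X(t)-X_m(t)\|_F}{\|BB^T\|_F}:\ n,s\ge1,\ W(A)\subset\E,\ B\neq0\Big\}.$$
Theorem \ref{main} does so up to absolute constants, for all $\E$, $m$ and $t$, in terms of a best approximation problem in one variable. Theorems \ref{ba} and \ref{eba} solve this problem on intervals and lenses. For instance, for EBA and $\E=[-\kappa a,-a]$ with $a>0$ and $\kappa\ge2$, the quantity $\sup_t\Err(t)$ lies between two absolute multiples of
\begin{equation}\label{symlaw}
\frac{(1+m\kappa^{-1/4})^{3/2}}{a\,m^2}\,\rho^m
\end{equation}
for all $m\ge1$. Here $\rho=\rho(\kappa)$ is given by \eqref{rhosym} and is strictly larger than the factor for the algebraic equation.

We shall use the following form of the Crouzeix--Palencia theorem.

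\begin{theorem}\label{cp}
{\rm(\cite{CP}, \cite[Theorem 2.3]{CK})} Let $W(A)\subset\E$, let $D$ be a matrix-valued function analytic near $\E$, and put $D(A)=\frac1{2\pi i}\oint(zI-A)^{-1}\otimes D(z)\,dz$. Then $\|D(A)\|\le K\max_{\E}\|D\|$ with $K=1+\sqrt2$.
\end{theorem}

For symmetric $A$ one can take $K=1$. The preprint \cite{OA} gives $K=2$ in general, but we do not need this.

Section 2 contains the reduction to a scalar problem. Sections 3 and 4 treat BA and EBA respectively. Section 5 applies the results to sectorial matrices of arbitrary norm, and Section 6 works out two examples.

\section{The general case: reduction to a scalar approximation problem}
\subsection{A two-sided bound}
Let $\RR$ be the complex span of $1,z,\ldots,z^{m-1}$ for BA, and of $z^{-m},\ldots,z^{m-1}$ for EBA. The distance
$$d_m(F)=\min_{Q\in\RR}\max_{\E}|F-Q|$$
is a continuous seminorm on $C(\E)$. We set
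$$f_t(z)=\int_0^te^{\tau z}d\tau,\qquad\eps(t)=\max_{y\in\E}d_m\big(f_t(\cdot+y)\big).$$
If $\E$ lies in the open left half-plane we also allow $t=\infty$, with $f_\infty(z)=-1/z$.

The first result says that $\eps(t)$ is the correct measure of the error. As in \cite{CK}, Theorem \ref{cp} is used once in each variable. The difference is that the approximant may be chosen separately for each $y$, which makes a converse possible. For the algebraic equation, a related reduction of the residual to shifted problems appears in \cite{Be}.

\begin{theorem}\label{main}
Let $m\ge1$ and $t>0$. For both BA and EBA the following hold.

{\rm(i)} If $W(A)\subset\E$, then $\|X(t)-X_m(t)\|_F\le4K^2\eps(t)\|BB^T\|_F$.

{\rm(ii)} There are a real normal matrix $A$ with $W(A)\subset\E$ and a real unit vector $B$ such that $\|X(t)-\widetilde X\|\ge\frac14\eps(t)$ for every matrix $\widetilde X$ with columns in the projection subspace.

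\noindent In particular, $\frac14\eps(t)\le\Err(t)\le24\,\eps(t)$.
\end{theorem}

\begin{proof}
(i) Let the columns of $U$ be an orthonormal basis of ${\rm range}(B)$ and put $C=BB^TU$. Then $BB^T=UC^T$ and $\|C\|_F=\|BB^T\|_F$. We have $W(\T)\subset\E$, so $\T$ is invertible in the case of EBA. If $w$ lies in the projection subspace, then $\V^TAw=\T\V^Tw$. Applying this to the columns of the matrices $A^jU$ gives the usual exactness property
\begin{equation}\label{exact}
Q(A)U=\V Q(\T)\V^TU,\qquad Q\in\RR.
\end{equation}
Define
$$\Delta(\tau)=e^{\tau A}U-\V e^{\tau\T}\V^TU,\qquad D(y)=\int_0^te^{\tau y}\Delta(\tau)\,d\tau.$$
For fixed $y\in\E$ and $F=f_t(\cdot+y)$ we have $D(y)=F(A)U-\V F(\T)\V^TU$. By \eqref{exact}, $F$ can be replaced here by $F-Q$ for any $Q\in\RR$. Theorem \ref{cp} therefore gives $\|D(y)\|\le2K\eps(t)$ on $\E$. Since $D$ is analytic near $\E$, a second application gives
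$$\|D(A)\|\le2K^2\eps(t),\qquad\|D(\T)\|\le2K^2\eps(t).$$
Now $X(t)-X_m(t)=J_1+\V J_2^T$, where
$$J_1=\int_0^t\Delta(\tau)C^Te^{\tau A^T}d\tau,\qquad J_2=\int_0^t\Delta(\tau)C^T\V e^{\tau\T^T}d\tau.$$
Since ${\rm vec}(J_1)=D(A){\rm vec}(C^T)$ and ${\rm vec}(J_2)=D(\T){\rm vec}(C^T\V)$, the bound follows.

(ii) Fix $y\in\E$, put $F=f_t(\cdot+y)$, and let $Q_*\in\RR$ be a best approximation to $F$. By the characterization of best uniform approximations \cite{RS}, there are points $x_1,\ldots,x_N\in\E$ at which $|F-Q_*|=d_m(F)$, and weights $q_j>0$ with sum $1$, such that $\sum_jq_j\overline{(F-Q_*)(x_j)}\,Q(x_j)=0$ for all $Q\in\RR$. By Pythagoras' theorem,
\begin{equation}\label{disc}
\sum_{j=1}^Nq_j|(F-Q)(x_j)|^2\ge d_m(F)^2,\qquad Q\in\RR.
\end{equation}
Set $x_0=y$ and $q_0=1$. Let $A$ be block diagonal and $B$ a block vector, with blocks
$$\begin{pmatrix}\re x_j&\im x_j\\-\im x_j&\re x_j\end{pmatrix}\quad\mbox{and}\quad\begin{pmatrix}\sqrt{q_j/2}\\0\end{pmatrix},\qquad j=0,\ldots,N.$$
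Then $A$ is normal, $W(A)\subset\E$ and $\|B\|=1$. Let $v_j$ be the vector equal to $(1,i)^T/\sqrt2$ in block $j$ and to zero elsewhere. These vectors are orthonormal, $v_j^*A=x_jv_j^*$ and $v_j^*B=\sqrt{q_j}/2$. Hence $X(t)\bar v_0=\frac12F(A)B$. Also $\widetilde X\bar v_0=\frac12Q(A)B$ for some $Q\in\RR$. From \eqref{disc},
\begin{equation}\label{slice}
\|(X(t)-\widetilde X)\bar v_0\|^2\ge\frac1{16}\sum_{j=1}^Nq_j|(F-Q)(x_j)|^2\ge\frac{d_m(F)^2}{16}.
\end{equation}
It remains to choose $y$ so that $d_m(F)=\eps(t)$.
\end{proof}

\begin{Remark}
The quantity $\eps(t)$ is at most $\int_0^te^{\tau\max\re\E}\,d_m(e^{\tau\,\cdot})\,d\tau$, the type of expression that underlies \eqref{hj2} and \cite{KM}. For BA it is also at most the bivariate approximation error of $f_t(x+y)$ used in \cite{CK,Kr}. By (ii), no bound valid for all $A$ with $W(A)\subset\E$ can improve on (i) by more than an absolute factor, even if the Galerkin condition is replaced by another way of selecting an approximation from the subspace.
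\end{Remark}

\subsection{Approximation of the resolvent}
Let $\Phi$ map the exterior of $\E$ conformally onto $\{|w|>1\}$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$, and let $\Psi=\Phi^{-1}$. We recall some classical facts; see \cite{BR,Ga}. The Faber polynomials $P_k$, of degree $k$, are defined by
\begin{equation}\label{gen}
\frac{\Psi'(\zeta)}{\Psi(\zeta)-x}=\sum_{k\ge0}P_k(x)\zeta^{-k-1},\qquad x\in\E,\ |\zeta|>1.
\end{equation}
A function $F$ analytic near $\E$ has a uniformly convergent expansion on $\E$,
\begin{equation}\label{coef}
F=\sum_{k\ge0}[F]_kP_k,\qquad[F]_k=\frac1{2\pi}\int_{|w|=1}F(\Psi(w))w^{-k}|dw|.
\end{equation}
The Faber transform of a function $\psi(w)=\sum\psi_kw^k$ analytic near the closed unit disk is $\mathcal F\psi=\sum\psi_kP_k$. Since $\E$ is convex, $\max_\E|\mathcal F\psi+\psi(0)|\le2\max_{|w|=1}|\psi|$. In particular
\begin{equation}\label{fab}
\max_\E|P_k|\le2,\qquad\max_\E|\mathcal F\psi|\le3\max_{|w|=1}|\psi|.
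\end{equation}

Put $\beta(z)=b(\Phi(z))$, where
$$b(w)=\frac1w\quad\mbox{for BA},\qquad b(w)=\frac{w-w_0}{w(w_0w-1)},\ \ w_0=\Phi(0)\in\mathbb{R},\quad\mbox{for EBA}.$$
Then $|\beta|<1$ outside $\E$. For $z\notin\E$ let $e_z(x)=1/(z-x)$. The next lemma uses the technique of Beckermann and Reichel \cite{BR}. We prove it because we need constants that do not depend on $\E$.

\begin{lemma}\label{res}
For $z\notin\E$,
\begin{equation}\label{koebe}
\frac1{3\dist(z,\E)}\le\frac{|\Phi'(z)|}{|\Phi(z)|-1}\le\frac4{\dist(z,\E)}
\end{equation}
and
\begin{equation}\label{resb}
\frac{|\beta(z)|^m}{6\dist(z,\E)}\le d_m(e_z)\le\frac{12\,|\beta(z)|^m}{\dist(z,\E)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=\Phi(z)$ and $\psi(w)=1/(\zeta-w)$. By \eqref{gen}, $e_z=\Phi'(z)\mathcal F\psi$, so \eqref{fab} gives the left inequality in \eqref{koebe}. The right one is Koebe's one-quarter theorem for $\Phi$ on the disk with center $z$ and radius $\dist(z,\E)$.

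For EBA and $z=0$, all terms in \eqref{resb} vanish. Otherwise put $\widetilde\psi=b(\zeta)^mb^{-m}\psi$. The rational function $\psi-\widetilde\psi$ has no pole at $\zeta$. It is a linear combination of $1,\ldots,w^{m-1}$ and, for EBA, of $(w_0-w)^{-j}$, $1\le j\le m$. The Faber transforms of these functions lie in $\RR$; for the last ones, differentiate \eqref{gen} with respect to $\zeta$ at $w_0$. Since $|b|=1$ on the unit circle,
$$d_m(e_z)\le|\Phi'(z)|\max_\E|\mathcal F\widetilde\psi|\le\frac{3|\Phi'(z)|\,|\beta(z)|^m}{|\zeta|-1}.$$
Conversely, for $Q\in\RR$ the function $(e_z-Q)\beta^m\Phi\cdot(\Phi-\zeta)/(\bar\zeta\Phi-1)$ is analytic outside $\E$, including at infinity. The maximum principle, applied at the point $z$, yields
$$\max_\E|e_z-Q|\ge\frac{|\beta(z)|^m|\zeta|\,|\Phi'(z)|}{|\zeta|^2-1}\ge\frac{|\beta(z)|^m|\Phi'(z)|}{2(|\zeta|-1)}.$$
Both bounds in \eqref{resb} now follow from \eqref{koebe}.
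\end{proof}

\section{The first method: block Arnoldi}
To obtain explicit formulas we consider a family of sets that includes the real intervals. For $0<a<L$ and $0\le\theta<\pi/2$, the lens
$$\LL=\LL(a,L,\theta)=\Big\{z:\ \Big|\arg\frac{-z-a}{z+L}\Big|\le\theta\Big\}\cup\{-a,-L\}$$
is bounded by two circular arcs that meet $[-L,-a]$ at its ends at the angles $\pm\theta$. It reduces to $[-L,-a]$ for $\theta=0$, and it lies in the sector
$$\Sigma(a,\theta)=\{-a-re^{i\varphi}:\ r\ge0,\ |\varphi|\le\theta\}.$$
Its exterior map is
$$\Phi=\frac{1+u}{1-u},\qquad u(z)=\Big(\frac{z+a}{z+L}\Big)^\nu,\qquad\nu=\frac{\pi}{2(\pi-\theta)}\in[\tfrac12,1),$$
with the principal branch of the power.

\begin{lemma}\label{stj}
There are a finite positive measure $\sigma_0$ and a probability measure $\sigma_1$ on $[a,L]$ such that
$$\frac1{\Phi(z)}=\int\frac{d\sigma_0(x)}{z+x},\qquad\frac{\Phi'(z)}{\Phi(z)}=\int\frac{d\sigma_1(x)}{z+x}.$$
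In the variable $\xi=(x-a)/(L-a)$ we have $d\sigma_1\ge c\,\xi^{\nu-1}d\xi$, with $c=c(\theta)>0$.
\end{lemma}

\begin{proof}
On $\mathbb{C}\setminus[-L,-a]$ we have $u\ne\pm1$, so both functions are analytic there. They commute with conjugation, are $O(1/z)$ at infinity, and are $O(|z-z'|^{\nu-1})$ at each endpoint $z'$. By Cauchy's formula, each has the stated form, with density equal to $-1/\pi$ times its imaginary part at $-x+i0$. At that point $u=|u|e^{i\nu\pi}$ and $|u|=(\xi/(1-\xi))^\nu$. This gives
$$d\sigma_0=\frac{2\im u}{\pi|1+u|^2}\,dx,\qquad d\sigma_1=\frac{\sin\nu\pi}{\pi}\Big(\frac1{|1+u|^2}+\frac1{|1-u|^2}\Big)d|u|.$$
Both measures are positive, and $\sigma_1$ has mass $\lim_{z\to\infty}z\Phi'/\Phi=1$. Finally,
$$\frac{d|u|}{(1+|u|)^2}=\frac{\nu(\xi(1-\xi))^{\nu-1}}{(\xi^\nu+(1-\xi)^\nu)^2}\,d\xi\ge\frac\nu4\,\xi^{\nu-1}d\xi,$$
which proves the last claim.
\end{proof}

We can now determine the worst-case error of BA at every time.

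\begin{theorem}\label{ba}
Consider BA with $\E=\LL(a,L,\theta)$. Let $S_m$ be the continuous function with Laplace transform
$$\int_0^\infty e^{-pt}S_m(t)\,dt=\frac1p\,\frac{\Phi'(a+p)}{\Phi(a+p)-1}\,\Phi(a+p)^{-m}.$$
Then for all $m\ge1$ and $0<t\le\infty$,
$$\tfrac18S_m(t)\le\eps(t)\le2S_m(t),\qquad\mbox{and hence}\qquad\tfrac1{32}S_m(t)\le\Err(t)\le48\,S_m(t).$$
The function $S_m$ is increasing, and $\frac16\le a\,\Phi(a)^mS_m(\infty)\le2$.
\end{theorem}

\begin{proof}
Let $h_j(\tau)=\int e^{-\tau(a+x)}d\sigma_j(x)$ for $\tau\ge0$ and $j=0,1$. These functions are positive, decreasing and integrable, and $\int_0^\infty h_0=1/\Phi(a)<1$. By \eqref{gen}, the Faber coefficient $c_k(\tau)=[e^{\tau(\cdot-a)}]_k$ has the Laplace transform $[e_{a+p}]_k=(\Phi'\Phi^{-k-1})(a+p)$. By Lemma \ref{stj}, $c_k$ is the convolution of $h_1$ with $k$ copies of $h_0$, so it is positive for $\tau>0$.

Put $\alpha_k(t)=\int_0^tc_k$, and $\alpha_k(t)=0$ for $t<0$. Summing the transforms shows that $S_m=\sum_{k\ge m}\alpha_k$. Thus $S_m$ increases to $\Phi'(a)\Phi(a)^{-m}/(\Phi(a)-1)$, and \eqref{koebe} gives the last assertion. For $y\in\LL$,
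$$\big|[f_t(\cdot+y)]_k\big|=\Big|\int_0^te^{\tau(y+a)}c_k(\tau)\,d\tau\Big|\le\alpha_k(t).$$
Truncating the Faber series and using \eqref{fab}, we get $\eps(t)\le2S_m(t)$.

For the lower bound we may assume $t<\infty$ and then pass to the limit. We first show that the ratio $q_k(t)=\alpha_{k+1}(t)/\alpha_k(t)$ is nonincreasing in $k$, by an argument familiar from reliability theory \cite{EMP}. The convolution of two distributions with log-concave distribution functions has a log-concave distribution function. (This is the convolution theorem for increasing hazard rates \cite{BMP}, applied to the reflected variables.) The primitives of $h_0$ and $h_1$ are concave on $(0,\infty)$, hence log-concave. So each $\alpha_k$ is log-concave in $t$, and
$$q_k(t)=\int_0^\infty h_0(\tau)\frac{\alpha_k(t-\tau)}{\alpha_k(t)}\,d\tau<1$$
is nondecreasing in $t$. Consequently
$$\alpha_{k+2}(t)=\int_0^th_0(\tau)q_k(t-\tau)\alpha_k(t-\tau)\,d\tau\le q_k(t)\alpha_{k+1}(t),$$
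that is, $q_{k+1}(t)\le q_k(t)$.

Fix $t$ and let $N\ge1$ be the smallest integer with $\alpha_{m+N}\le\alpha_m/2$. Then $\alpha_{k+N}\le\alpha_k/2$ for all $k\ge m$, so $S_m\le2N\alpha_m$. Let $F=f_t(\cdot-a)$ and $Q\in\RR$. Since $[F-Q]_k=\alpha_k$ for $k\ge m$, formula \eqref{coef} gives
$$\frac{N^2\alpha_m}4\le\sum_{j,l=0}^{N-1}\alpha_{m+j+l}=\frac1{2\pi}\int_{|w|=1}(F-Q)(\Psi(w))\,w^{-m}\Big(\sum_{j=0}^{N-1}w^{-j}\Big)^2|dw|.$$
The right side is at most $N\max_\LL|F-Q|$ by Parseval's identity. Hence $\eps(t)\ge N\alpha_m/4\ge S_m(t)/8$.
\end{proof}

\begin{Remark}
For $\theta=0$ we have $\Psi(w)=-\frac{a+L}2+\frac{L-a}4(w+w^{-1})$. With the modified Bessel functions $I_k$, \eqref{coef} gives
$$S_m(t)=\int_0^te^{-(3a+L)\tau/2}\sum_{k\ge m}I_k\Big(\frac{L-a}2\tau\Big)d\tau.$$
For every $\theta$, the theorem shows that the worst-case error of BA is largest, up to a constant, at $t=\infty$. Since $\Phi(a)\to1$ as $L\to\infty$, this error does not tend to zero uniformly in $L$. EBA behaves differently in both respects.
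\end{Remark}

\section{The second method: extended block Arnoldi}
In this section the method is EBA and $\max\re\E=-a<0$. By convexity and symmetry, $-a\in\E$. We define
$$\rho=\max_{\re z=a}|\beta(z)|,\qquad\rho_\infty=\max_{z\in-\E}|\beta(z)|.$$
The maximum principle in $\{\re z\ge a\}$ gives $\rho_\infty\le\rho<1$.

\subsection{The convergence factor}
Two identities connect $f_t$ with the resolvent. First,
\begin{equation}\label{lap}
\int_0^\infty e^{-pt}f_t(\cdot-a)\,dt=\frac{e_{a+p}}p,\qquad\re p>0.
\end{equation}
Second, let $y\in\E$, and let $\Gamma$ be an upward contour, vertical outside a bounded set, that has $\E$ on its left and $-y$ on its right. Closing the contour on the left, we find
\begin{equation}\label{cont}
f_t(\cdot+y)=e_{-y}+\frac1{2\pi i}\int_\Gamma\frac{e^{t(z+y)}}{z+y}\,e_z\,dz\qquad\mbox{on }\E.
\end{equation}
Upper bounds obtained from the resolvent on a vertical line appear in \cite{DKZ,MR}. The next result shows that here the line $\re z=a$ gives the exact factor. We include the factor of the algebraic equation, studied in \cite{Be,KS}, for comparison.

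\begin{theorem}\label{rate}
We have
$$\lim_{m\to\infty}\Big(\sup_{t>0}\Err(t)\Big)^{1/m}=\rho,\qquad\lim_{m\to\infty}\Err(\infty)^{1/m}=\rho_\infty.$$
\end{theorem}

\begin{proof}
By Theorem \ref{main} we may replace $\Err$ by $\eps$. The second limit follows from \eqref{resb}, because $f_\infty(\cdot+y)=e_{-y}$.

In \eqref{cont} take $\Gamma=\{\re z=a'\}$ with $0<a'<a$. On $\Gamma$ we have $|e^{t(z+y)}|\le1$. By \eqref{resb} and the maximum principle, $\eps(t)\le C\max_\Gamma|\beta|^m$, where $C$ depends only on $\E$ and $a'$. Taking $m$th roots and letting $a'\to a$, we see that the upper limit is at most $\rho$.

By \eqref{lap}, $d_m(e_{a+p})\le(|p|/\re p)\sup_t\eps(t)$. By \eqref{resb}, the lower limit is at least $|\beta(a+p)|$ whenever $\re p>0$. Hence it is at least $\rho$.
\end{proof}

\subsection{The exact order on a lens}
Now let $\E=\LL(a,L,\theta)$ with $\kappa=L/a\ge2$. From here on, the positive constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\theta$. Put
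$$\ell=\sqrt{aL},\qquad\gamma=\kappa^{-\nu/2}=(a/\ell)^\nu=(\ell/L)^\nu,\qquad v(z)=u(aL/z)=\gamma^2/u(z).$$
Since $u(0)=\gamma^2$, the definition of $\beta$ becomes
\begin{equation}\label{beta}
\beta(z)=\frac{1-u}{1+u}\cdot\frac{1-v}{1+v}=\frac1{\Phi(z)\Phi(aL/z)}.
\end{equation}
Let $\sigma$ be the sum of $\sigma_1$ and its image under $x\mapsto aL/x$. This is a measure of mass $2$ on $[a,L]$, and Lemma \ref{stj} gives
\begin{equation}\label{logder}
-\frac{\beta'(z)}{\beta(z)}=\int\frac{d\sigma(x)}{z+x}-\frac1z.
\end{equation}
Let $G=-\log|\beta|$. For $\re z>0$, both $u$ and $v$ have modulus less than $1$ and argument in $[-\nu\pi/2,\nu\pi/2]$. Since $|(1+u)/(1-u)|^2=1+4\re u/|1-u|^2\ge1+\re u$, and likewise for $v$, we get
\begin{equation}\label{Glow}
G(z)\gtrsim|u|+|v|\ge2\gamma,\qquad\re z>0.
\end{equation}

On the line $\re z=a$, the function $G$ depends only on $r=|z|\ge a$. We write $G(z)=g(\lambda)$ with $\lambda=\log r$.

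\begin{lemma}\label{gl}
{\rm(a)} $g(\log r)\gtrsim(a/r)^\nu$ for $r\ge a$, and $g(\log r)\lesssim(a/r)^\nu$ for $a\le r\le2\ell$.

{\rm(b)} $g$ has a unique minimizer $\lambda_*=\log r_*$. Moreover $r_*\ge\sqrt3\,a$, $r_*\asymp\ell$, $g(\lambda_*)=-\log\rho\asymp\gamma$ and $|\beta(a)|\le\frac{\sqrt3}2\rho$.

{\rm(c)} $g(\lambda)-g(\lambda_*)\ge c_0\gamma\min\{|\lambda-\lambda_*|,|\lambda-\lambda_*|^2\}$, with $c_0=c_0(\theta)>0$.
\end{lemma}

\begin{proof}
On the line we have $|z+x|^2=r^2+\omega(x)$, where $\omega(x)=x^2+2ax$. For $x\in[a,L]$ this satisfies $\max\{3a^2,x^2\}\le\omega(x)\le3x^2$.

(a) The first bound follows from \eqref{Glow} and $|v|\ge(a/2r)^\nu$. The quantity $|u|^{2/\nu}=(r^2+3a^2)/(r^2+L^2+2aL)$ increases with $r$. Since $L\ge2a$, for $r\le2\ell\le2L$ we get $|u|^{2/\nu}\le19/20$ and $|v|\le v(a)\le(3/4)^\nu$. Thus $G\lesssim|u|+|v|$ by \eqref{beta}. In the same range, $|u|\le(2r/L)^\nu\le(8a/r)^\nu$ and $|v|\le(3a/r)^\nu$.

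(b) By \eqref{logder}, $g(\lambda)=\frac12\int\log(r^2+\omega(x))\,d\sigma(x)-\lambda+{\rm const}$. Therefore
$$g'(\lambda)=\int\frac{r^2\,d\sigma(x)}{r^2+\omega(x)}-1,\qquad g''(\lambda)=\int\frac{2r^2\omega(x)\,d\sigma(x)}{(r^2+\omega(x))^2}>0.$$
We have $g'\le0$ at $r=\sqrt3\,a$ and $g'\ge0$ at $r=\sqrt3\,L$. So there is a unique minimizer, with $\sqrt3\,a\le r_*\le\sqrt3\,L$. By \eqref{Glow} and (a), $\gamma\lesssim g(\lambda_*)\le g(\log\ell)\lesssim\gamma$. At the minimizer we thus have $(a/2r_*)^\nu\le|v|\lesssim\gamma$ and $(r_*/3L)^\nu\le|u|\lesssim\gamma$, which means $r_*\asymp\ell$. Finally,
$$g'(\lambda)\le\frac{2r^2}{r^2+3a^2}-1=\frac d{d\lambda}\log\frac{r^2+3a^2}r.$$
Integration from $r=a$ to $r=\sqrt3\,a$ gives $g(\lambda_*)\le G(a)+\log(\sqrt3/2)$.

(c) In Lemma \ref{stj}, the values $\frac12\kappa^{-1/2}\le\xi\le\kappa^{-1/2}$ correspond to points $x\in[\ell/4,2\ell]$. Hence $\sigma([\ell/4,2\ell])\gtrsim\gamma$. Since $r_*\asymp\ell$, this gives $g''(\lambda)\gtrsim\gamma$ for $|\lambda-\lambda_*|\le1$. The claim follows from Taylor's formula in this range, and from convexity outside it.
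\end{proof}

The next theorem gives the order of the error uniformly in $m$, $a$ and $L$.

\begin{theorem}\label{eba}
Consider EBA with $\E=\LL(a,L,\theta)$ and $L\ge2a$. For $m\ge1$ put
$$M=m\gamma,\qquad\Omega_m=a\Big(\frac m{1+M}\Big)^{1/\nu},\qquad\Lambda_m=\frac{\rho^m}{\Omega_m\sqrt{1+M}}.$$
Then $\Err(t)\lesssim\Lambda_m$ for all $t>0$. Moreover, there is $C_0=C_0(\theta)$ such that
$$\sup_{0<t\le T_f}\Err(t)\asymp\Lambda_m\qquad\mbox{whenever}\qquad T_f\ge C_0\,\frac{1+M}{\Omega_m}.$$
\end{theorem}

\begin{proof}
By Theorem \ref{main} it suffices to treat $\eps$. We have $\Omega_m\asymp\ell$ for $M\ge1$. If $M$ is bounded by a constant depending on $\theta$, then $\Omega_m\asymp am^{1/\nu}$ and, by Lemma \ref{gl}(b), $\rho^m\asymp1$. The sector $\Sigma(0,\theta)$ contains $\LL$ and $0$, and
\begin{equation}\label{dist}
\dist(z,\Sigma(0,\theta))\ge|z|\cos\theta,\qquad\re z\ge0.
\end{equation}

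\emph{Step 1: reduction to $y=-a$.} For $y\in\LL$ put $w=y+a$. Integration by parts gives
$$f_t(\cdot+y)=e^{tw}f_t(\cdot-a)-w\int_0^te^{\tau w}f_\tau(\cdot-a)\,d\tau.$$
Since $\re w\le-|w|\cos\theta$, we obtain $\sup_t\eps(t)\lesssim\sup_td_m(f_t(\cdot-a))$.

\emph{Step 2: the upper bound.} We use \eqref{cont} with $y=-a$. Let $\Gamma$ be the line $\re z=a$, with the part $|\im z|<a/50$ replaced by the left half of the circle $|z-a|=a/50$. On the disk bounded by this circle, \eqref{logder} gives $|\beta'/\beta|\le3/a$. By Lemma \ref{gl}(b), on this disk
$$|\beta|\le e^{3/50}\tfrac{\sqrt3}2\rho<0.92\,\rho.$$
On the straight part of $\Gamma$ we have $|z-a|\asymp r$ and $|dz|\asymp r\,|d\lambda|$. Hence \eqref{resb} and \eqref{dist} give
$$d_m(f_t(\cdot-a))\lesssim\frac{(0.92\rho)^m}a+J,\qquad J=\int_{\log a}^\infty e^{-mg(\lambda)-\lambda}d\lambda.$$
The first term is $\lesssim\Lambda_m$, because $\Lambda_m\ge\rho^m/(am^2)$. Let $M_0=\max\{1,2/c_0\}$. If $M\ge M_0$, Lemma \ref{gl}(c) yields
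$$J\le\frac{\rho^m}{r_*}\int_{\mathbb{R}}e^{|h|-c_0M\min\{|h|,h^2\}}dh\lesssim\frac{\rho^m}{\ell\sqrt M}\asymp\Lambda_m.$$
If $M<M_0$, Lemma \ref{gl}(a) yields, for some $c=c(\theta)>0$,
$$J\le\int_0^\infty e^{-cm(a/r)^\nu}\frac{dr}{r^2}\asymp\frac1{am^{1/\nu}}\asymp\Lambda_m.$$
This proves $\sup_t\eps(t)\lesssim\Lambda_m$.

\emph{Step 3: a functional for the lower bound.} Choose $z_0=a+i\eta_0$, $\eta_0>0$, with $|z_0|=r_*$ if $M\ge1$, and with $|z_0|=2am^{1/\nu}\le2\ell$ if $M<1$. In both cases Lemma \ref{gl} gives
\begin{equation}\label{z0}
\eta_0\asymp|z_0|\asymp\Omega_m,\qquad mG(z_0)\lesssim1+M,\qquad|\beta(z_0)|^m\gtrsim\rho^m.
\end{equation}
By the Hahn--Banach theorem there is a linear functional $\mathcal L$ on $C(\LL)$ with $|\mathcal LF|\le d_m(F)$ for all $F$ and $\mathcal Le_{z_0}=d_m(e_{z_0})$. The function $H(z)=\mathcal Le_z$ is analytic outside $\LL$.

Let $R=\frac12|z_0|\cos\theta$. By \eqref{dist}, the disk $|z-z_0|<R$ has distance at least $R$ from $\LL\cup\{0\}$. By \eqref{resb}, the analytic function $H/\beta^m$ is bounded by $12/R$ in this disk, and its modulus at $z_0$ is at least $1/(12|z_0|)$. Cauchy's estimate gives
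\begin{equation}\label{amp}
(H/\beta^m)(z_0+i\eta)=(H/\beta^m)(z_0)\big(1+O(|\eta|/R)\big),\qquad|\eta|\le R/2.
\end{equation}
In the same disk, a branch $-\log\beta(z)=\sum_jb_j(z-z_0)^j$ has positive real part $G$. By Carath\'eodory's inequality, $|b_j|\le2G(z_0)R^{-j}$ for $j\ge1$. With \eqref{z0} we get $m|b_1|\lesssim(1+M)/R$ and
\begin{equation}\label{phase}
\beta(z_0+i\eta)^m=\beta(z_0)^m\exp\big(-imb_1\eta+O((1+M)\eta^2/R^2)\big),\qquad|\eta|\le R/2.
\end{equation}
If $M\ge1$, then $b_1$ is real because $z_0$ minimizes $G$ on the line, and we put $t_*=mb_1$. If $M<1$, we put $t_*=0$. In both cases $|t_*|\lesssim(1+M)/\Omega_m$. Let $\delta=c_1R/\sqrt{1+M}$. By \eqref{amp} and \eqref{phase}, we can fix $c_1=c_1(\theta)>0$ so small that $\delta\le\eta_0/2$ and
\begin{equation}\label{flat}
\Big|\frac{H(z_0+i\eta)e^{i\eta t_*}}{\eta_0+\eta}-\frac{H(z_0)}{\eta_0}\Big|\le\frac{|H(z_0)|}{2\eta_0},\qquad-\delta\le\eta\le\delta.
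\end{equation}

\emph{Step 4: return to the time variable.} Let $\phi(t)=\mathcal Lf_t(\cdot-a)$. Then $|\phi(t)|\le\eps(t)\lesssim\Lambda_m$. By \eqref{lap}, $\phi$ has the Laplace transform $H(a+p)/p$. The modulated Fej\'er kernel
$$\chi(t)=\frac1{2\pi}\int_{-\delta}^\delta\Big(1-\frac{|\eta|}\delta\Big)e^{i(\eta_0+\eta)t}d\eta=e^{i\eta_0t}\,\frac{2\sin^2(\delta t/2)}{\pi\delta t^2}$$
satisfies $\int_{\mathbb{R}}|\chi|=1$. Inserting a factor $e^{-pt}$, using Fubini's theorem and letting $p\downarrow0$, we obtain
$$\int_0^\infty\phi(t)\chi(t_*-t)\,dt=\frac{e^{i\eta_0t_*}}{2\pi i}\int_{-\delta}^\delta\Big(1-\frac{|\eta|}\delta\Big)\frac{H(z_0+i\eta)e^{i\eta t_*}}{\eta_0+\eta}\,d\eta.$$
By \eqref{flat} and \eqref{z0}, the modulus of the right side is at least
$$\frac{\delta|H(z_0)|}{4\pi\eta_0}\gtrsim\frac{\delta\rho^m}{\Omega_m^2}\asymp\Lambda_m.$$
For $T_f>|t_*|$, the modulus of the left side is at most
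$$\sup_{t\le T_f}\eps(t)+\frac{O(\Lambda_m)}{\delta(T_f-t_*)}.$$
Both $|t_*|$ and $1/\delta$ are $\lesssim(1+M)/\Omega_m$. If $C_0$ is large enough, the last term is therefore at most half of the lower bound, and $\sup_{t\le T_f}\eps(t)\gtrsim\Lambda_m$.
\end{proof}

We next quantify how much slower EBA is for the differential equation than for the algebraic one.

\begin{theorem}\label{gap}
For every lens with $\kappa\ge2$ we have $\rho_\infty<\rho$. As $\kappa\to\infty$ with $\theta$ fixed,
$$-\log\rho\sim4\cos(\nu\pi/2)\,\kappa^{-\nu/2},\qquad-\log\rho_\infty\sim4\cos(\nu\theta)\,\kappa^{-\nu/2}.$$
In particular, $\log\rho_\infty/\log\rho\to2\sin(\nu\pi/2)\in[\sqrt2,2)$.
\end{theorem}

\begin{proof}
We have $|\beta|<\rho$ for $\re z>a$ by the maximum principle, and at $z=a$ by Lemma \ref{gl}(b). These points cover the compact set $-\LL$, so $\rho_\infty<\rho$.

The minimizers of $G$ on the line $\re z=a$ satisfy $|z|\asymp\ell$. The same holds for the minimizers on $-\LL$. Indeed, $u(\ell)=v(\ell)=\gamma$ gives $G(\ell)\lesssim\gamma$, so \eqref{Glow} forces $|u|\asymp\gamma$ at a minimizer, and $|u|\asymp(|z|/L)^\nu$ on $-\LL$. For $z=\ell xe^{i\varphi}$ with $x\asymp1$ and $|\varphi|\le\pi/2$, we have $u=\gamma x^\nu e^{i\nu\varphi}(1+o(1))$ uniformly. By \eqref{beta},
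$$G(z)=2\gamma(x^\nu+x^{-\nu})\cos(\nu\varphi)+o(\gamma).$$
On the line, $|\varphi|\to\pi/2$. On $-\LL$, the angle ranges over $|\varphi|\le\theta-o(1)$. Minimizing gives the two formulas. The last claim follows from $\nu\theta=\nu\pi-\pi/2$.
\end{proof}

\section{Application: convergence independent of the norm of $A$}
When $A$ discretizes an elliptic operator, $\|A\|$ grows under mesh refinement, while $W(A)$ typically stays in a fixed sector. The following result gives the exact worst-case order of EBA under this hypothesis alone, for every time horizon.

\begin{theorem}\label{mesh}
Let $a>0$ and $0\le\theta<\pi/2$. For EBA, for all $m\ge1$ and all $0<T_f\le\infty$,
$$\sup_{W(A)\subset\Sigma(a,\theta),\ B\ne0}\ \ \sup_{0<t\le T_f}\frac{\|X(t)-X_m(t)\|_F}{\|BB^T\|_F}\asymp\min\Big\{T_f,\ \frac1{a\,m^{2-2\theta/\pi}}\Big\},$$
where the supremum includes all $n$ and $s$, and the constants depend only on $\theta$.
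\end{theorem}

\begin{proof}
Note that $1/\nu=2-2\theta/\pi$. A compact subset of $\Sigma(a,\theta)$ lies in $\LL(a/2,L,\theta)$ for all large $L$. On this lens $\eps(t)\le t$. Moreover, Lemma \ref{gl}(b) gives $\rho^m\le e^{-cM}$ with $c=c(\theta)>0$, so
$$\Lambda_m\lesssim\frac{(1+M)^{3/2}e^{-cM}}{am^{1/\nu}}\lesssim\frac1{am^{1/\nu}}.$$
The upper bound follows from Theorems \ref{main} and \ref{eba}.

For the lower bound, let $k\ge m$ be the smallest integer with $T_f\ge8C_0/(ak^{1/\nu})$. Take $\E=\LL(a,L,\theta)\subset\Sigma(a,\theta)$, with $L\ge2a$ so large that $k\gamma\le1$. Then $T_f$ satisfies the condition of Theorem \ref{eba} at step $k$. Since $\eps\ge\varepsilon_k$, Theorems \ref{main} and \ref{eba} give
$$\sup_{t\le T_f}\Err(t)\gtrsim\Lambda_k\asymp\frac1{ak^{1/\nu}}.$$
If $k=m$, the proof is complete. If $k>m$, minimality gives $T_f<8C_0/(a(k-1)^{1/\nu})\lesssim1/(ak^{1/\nu})$, and the claim follows again.
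\end{proof}

\section{Examples}
Both examples are exact calculations for EBA and symmetric matrices. Thus $\theta=0$, $\nu=1/2$ and $\gamma=\kappa^{-1/4}$, with $\kappa\ge2$, and all constants are absolute.

\medskip\noindent{\bf Example 1.}
With $S(z)=(z+L)u(z)$, formula \eqref{beta} reads $\beta=(S-z-\ell)/(S+z+\ell)$. Since $S^2-(z+\ell)^2=(\sqrt L-\sqrt a)^2z$, the parallelogram law gives
\begin{equation}\label{rhosym}
\frac{\rho+\rho^{-1}}2=\min_{r\ge a}\frac{\sqrt{(r^2+3a^2)(r^2+L^2+2aL)}+r^2+\ell^2+2a\ell}{(\sqrt L-\sqrt a)^2\,r}.
\end{equation}
On $[a,L]$, the maximum of $|\beta|$ is attained at $\ell$. This gives the known factor \cite{Be,KS}
$$\rho_\infty=\Big(\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\Big)^2.$$
By Theorem \ref{gap}, $-\log\rho\sim2\sqrt2\,\kappa^{-1/4}$, whereas $-\log\rho_\infty\sim4\kappa^{-1/4}$. The quantity $\Lambda_m$ is \eqref{symlaw}. The worst-case error therefore decays like $m^{-2}$ for the first $\kappa^{1/4}$ steps, and like $m^{-1/2}\rho^m$ afterwards. The condition on the horizon is $T_f\ge C_0(1+m\kappa^{-1/4})^3/(am^2)$. For $T_f=1/a$ it holds whenever $C\le m\le\kappa^{3/4}/C$, with an absolute constant $C$.

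\medskip\noindent{\bf Example 2.}
The residual bound \eqref{hj1} can miss the decay $m^{-2}$ altogether. Take $A$ and $B$ from the proof of Theorem \ref{main}(ii), with $t=\infty$ and $y=-\ell$. Append an eigenvalue $-a$ to $A$ and a zero entry to $B$, so that $\mu_2(A)=-a$. With $E=X(\infty)-X_m(\infty)$ we have $R_m(\infty)=AE+EA$, and hence $R_m(\infty)\bar v_0=(A-\ell I)E\bar v_0$. By \eqref{slice} and \eqref{resb},
$$\|R_m(\infty)\|\ge\frac{\ell+a}4\,d_m(e_\ell)\ge\frac{\rho_\infty^m}{24}.$$
For $m\le\kappa^{1/4}$ and large $t$, the right side of \eqref{hj1} is thus $\gtrsim1/a$. By Theorem \ref{mesh}, the true error is $\lesssim1/(am^2)$. For $m=\lfloor\kappa^{1/4}\rfloor$, the overestimate is at least of order $\sqrt\kappa$.

\section{Conclusion}
For constant coefficients and zero initial value, the worst-case error of block and extended block Krylov projection for \eqref{dle}, over a prescribed convex enclosure of the numerical range, is equivalent to the scalar quantity $\eps(t)$. On lenses we evaluated it at every time for BA, and uniformly over sufficiently long horizons for EBA when $\kappa\ge2$. In the worst case, the transient phase makes EBA converge strictly more slowly than it does for the algebraic equation. On a sector it still converges at an algebraic rate independent of $\|A\|$, and that rate is exact. For EBA on a bounded lens with a horizon below the threshold of Theorem \ref{eba}, the equivalence with $\eps(t)$ and the upper bounds remain valid, but we have not obtained a matching closed formula.

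\begin{thebibliography}{99}
\bibitem{BMP} R. E. Barlow, A. W. Marshall and F. Proschan, \emph{Properties of probability distributions with monotone hazard rate}, Ann. Math. Statist., 34 (1963), pp. 375--389.
\bibitem{Be} B. Beckermann, \emph{An error analysis for rational Galerkin projection applied to the Sylvester equation}, SIAM J. Numer. Anal., 49 (2011), pp. 2430--2450.
\bibitem{BR} B. Beckermann and L. Reichel, \emph{Error estimates and evaluation of matrix functions via the Faber transform}, SIAM J. Numer. Anal., 47 (2009), pp. 3849--3883.
\bibitem{CK} M. Crouzeix and D. Kressner, \emph{A bivariate extension of the Crouzeix--Palencia result with an application to Fr\'echet derivatives of matrix functions}, arXiv:2007.09784, 2020.
\bibitem{CP} M. Crouzeix and C. Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 649--655.
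\bibitem{DK} V. Druskin and L. Knizhnerman, \emph{Extended Krylov subspaces: approximation of the matrix square root and related functions}, SIAM J. Matrix Anal. Appl., 19 (1998), pp. 755--771.
\bibitem{DKZ} V. Druskin, L. Knizhnerman and M. Zaslavsky, \emph{Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts}, SIAM J. Sci. Comput., 31 (2009), pp. 3760--3780.
\bibitem{EMP} J. D. Esary, A. W. Marshall and F. Proschan, \emph{Shock models and wear processes}, Ann. Probab., 1 (1973), pp. 627--649.
\bibitem{Ga} D. Gaier, \emph{Lectures on Complex Approximation}, Birkh\"auser, Boston, 1987.
\bibitem{GG} T. G\"ockler and V. Grimm, \emph{Convergence analysis of an extended Krylov subspace method for the approximation of operator functions in exponential integrators}, SIAM J. Numer. Anal., 51 (2013), pp. 2189--2213.
\bibitem{HJ} M. Hached and K. Jbilou, \emph{Numerical solutions to large-scale differential Lyapunov matrix equations}, arXiv:1705.09362, 2017.
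\bibitem{KS} L. Knizhnerman and V. Simoncini, \emph{Convergence analysis of the extended Krylov subspace method for the Lyapunov equation}, Numer. Math., 118 (2011), pp. 567--586.
\bibitem{KM} A. Koskela and H. Mena, \emph{Analysis of Krylov subspace approximation to large-scale differential Riccati equations}, Electron. Trans. Numer. Anal., 52 (2020), pp. 431--454.
\bibitem{Kr} D. Kressner, \emph{A Krylov subspace method for the approximation of bivariate matrix functions}, in Structured Matrices in Numerical Linear Algebra, Springer INdAM Ser. 30, 2019, pp. 197--214.
\bibitem{MR} S. Massei and L. Robol, \emph{Rational Krylov for Stieltjes matrix functions: convergence and pole selection}, arXiv:1908.02032, 2019.
\bibitem{OA} OpenAI, \emph{A direct proof of the complete Crouzeix inequality}, preprint, github.com/openai/math, 2026.
\bibitem{RS} T. J. Rivlin and H. S. Shapiro, \emph{A unified approach to certain problems of approximation and minimization}, J. Soc. Indust. Appl. Math., 9 (1961), pp. 670--699.
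\bibitem{Sim} V. Simoncini, \emph{A new iterative method for solving large-scale Lyapunov matrix equations}, SIAM J. Sci. Comput., 29 (2007), pp. 1268--1288.
\bibitem{SD} V. Simoncini and V. Druskin, \emph{Convergence analysis of projection methods for the numerical solution of large Lyapunov equations}, SIAM J. Numer. Anal., 47 (2009), pp. 828--843.
\bibitem{XZ} F. Xue and T. Zhang, \emph{Convergence of repeated-pole rational approximation of the exponential on infinite sectors}, arXiv:2610.09251, 2026.
\end{thebibliography}
\end{document}
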